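# Lower bounds for local and fault-tolerant distance reconstruction of sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastide showed that a sparse random graph $G(n,p)$ of average degree $\Delta=np\geq 2000\log n$ can be reconstructed with $O(\Delta^2\log n)$ distance queries per vertex. For $\Delta=n^{o(1)}$, we determine how far this bound can be lowered in two versions of the problem. In the *local* version, a zero-error algorithm, which may query any pair, must find the edges inside a prescribed set of between $n^{\varepsilon}$ and $n^{1-\varepsilon}$ vertices. In the *fault-tolerant* version, the whole graph must be found after an adversary has corrupted up to a $\Delta^{-\kappa}$ fraction of the distances at each vertex, for a fixed integer $\kappa\geq3$.

In both versions $O(\Delta^2\log n/\log^2\Delta)$ queries per vertex always suffice, and at suitable densities every adaptive algorithm needs this many. More precisely, let $\gamma n$ be the smallest power of $\Delta$ exceeding $n$. If $C\log\Delta\leq\gamma\leq\Delta^{1-\varepsilon}$ for a large enough constant $C$, the optimal number of queries per vertex is $\Theta(\Delta^2\log n/(\gamma\log\Delta))$. The corresponding lower bound for the whole graph with an exact oracle remains open.

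## 1 Introduction

A network that can only be probed by measuring distances can often be mapped with far fewer measurements than it has pairs of nodes. For sparse random networks a short procedure does this. It measures the distance from every node to a few random landmarks, discards the pairs that the triangle inequality shows to be non-adjacent, and tests the remaining pairs. We ask how much an arbitrary adaptive algorithm can save over this procedure.

**Two reconstruction problems.** The vertex set $V$ of $G\sim G(n,p)$ is known, and a query at a pair $uv$ returns the distance $d(u,v)$. Algorithms may be adaptive and randomised, and their cost is the expected number of queries. An algorithm has *zero error* if its output is correct on every graph.

In the *local problem*, a set $U$ of $s$ vertices is fixed before $G$ is drawn, and the goal is to output the induced subgraph $G[U]$. Queries need not involve $U$. The landmark procedure solves this problem at its usual cost per vertex, since only the vertices of $U$ have to query the landmarks. Reconstruction of induced subgraphs is also the subproblem on which Buraczewski and Gawrychowski [BG26] recurse in their $n^{4/3+o(1)}$-query algorithm for bounded degree graphs.

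In the *fault-tolerant problem*, the oracle answers from a symmetric table $f$. The table is *$\kappa$-faulty* if, for every $u$, there are at most $n/\Delta^{\kappa}$ vertices $v$ with $f(u,v)\neq d(u,v)$. It is chosen before the first query, possibly at random, by an adversary who sees $G$ but not the algorithm's coins. The algorithm must output $G$ with probability at least $2/3$ against every such adversary, and its cost is measured against the worst one.

**Earlier bounds for random graphs.** The landmark procedure is due to Mathieu and Zhou [MZ23], who analysed it on random regular graphs. Bastide [Bas24] proved that it uses $O(\Delta^2n\log n)$ queries on $G(n,p)$ when $2000\log n\leq\Delta\leq n^{1/2-\varepsilon}$. He compared this with the counting bound $\Omega(\Delta n\log n/\log\log n)$ of Kannan, Mathieu and Zhou [KMZ18], which is only linear in $\Delta$.

Krivelevich and Zhukovskii [KZ24] treated constant diameter $D$. Away from the densities at which the diameter changes, they showed that the adaptive complexity is $\Theta(n^2/\Delta^{D-2})$, with constants depending on $D$. Their lower bound counts the non-edges that a single query can exclude. For induced subgraphs, a nearly quadratic lower bound is known for specially constructed graphs when queries are confined to $U$; see [BG26, Section 3.4], where it is attributed to Bastide.

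**Our contribution.** We work in the range on which [Bas24] focuses, where the diameter is unbounded:
$$2000\log n\leq\Delta=np=n^{o(1)}.\tag{1}$$
Let $k$ be the largest integer with $\Delta^k\leq n$, and put
$$\gamma=\Delta^{k+1}/n\in(1,\Delta].$$
The same parameter governs the metric dimension of $G(n,p)$, which changes behaviour around $\gamma=\log\Delta$ [BMP13, DHM25].

**Theorem 1.1.** *Fix $0<\varepsilon\leq1/2$. Assume (1), $\gamma\geq15\log\Delta$ and $n^{\varepsilon}\leq s\leq n^{1-\varepsilon}$. Every zero-error algorithm for the local problem uses*
$$\Omega\!\left(\frac{\Delta^2 s\log n}{\gamma\log\Delta}\right)$$
*queries in expectation. If also $s\geq n^{1/2+\varepsilon}$, the same holds for algorithms that succeed with probability at least $2/3$.*

The last assertion needs some such condition, because $G[U]$ typically has no edges when $s\leq n^{1/2-\varepsilon}$.

**Theorem 1.2.** *Fix an integer $\kappa\geq3$. Assume (1) and $\gamma\geq5\kappa\log\Delta$. Every algorithm for the fault-tolerant problem with $\kappa$-faulty tables uses*
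$$\Omega\!\left(\frac{\Delta^2 n\log n}{\gamma\log\Delta}\right)$$
*queries in expectation.*

Both bounds are tight when $\gamma\leq\Delta^{1-\varepsilon}$. To show this, we adapt the stopping rule of [KZ24] to growing diameter.

**Theorem 1.3.** *Assume (1), and let $U$ be a fixed set of $s\leq n$ vertices. Then $G[U]$ can be reconstructed with $O(\Delta^2s\log n/\log^2\Delta)$ queries in expectation, with zero error from an exact oracle, and with probability $1-o(1)$ from a $3$-faulty table. If $\gamma\leq\Delta^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the same holds with $O(\Delta^2s\log n/(\gamma\log\Delta))$ queries.*

So, in these two problems, a bound that is valid at all densities in (1) can improve on Bastide's rate by a factor $\log^2\Delta$, and the densities with $\gamma=5\kappa\log\Delta$ allow nothing more. Such densities occur throughout the polylogarithmic range.

**Corollary 1.4.** *Fix $\varepsilon$ and $\kappa$ as above, and let $2000\log n\leq\Delta_0\leq(\log n)^{O(1)}$. There is $\Delta=(1+o(1))\Delta_0$ for which the optimal cost per vertex is $\Theta(\Delta^2\log n/(\log\log n)^2)$, both in the zero-error local problem with $n^{\varepsilon}\leq s\leq n^{1-\varepsilon}$ and in the fault-tolerant problem.*

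The main work is in Theorem 1.1, where two things must be controlled. First, adaptive stopping really does save a factor $\log\Delta$. We show that it saves no more using the random-set argument behind Tuza's inequality for set pairs [Tuz87]. Second, there may be pairs at distance $k+2$, and such a pair excludes about $\Delta$ times as many non-edges as a typical one. We must show that the algorithm rarely finds them. For both purposes we hide the edges leaving a few small balls, and prove that queries made elsewhere are unlikely to notice these edges.

This last step needs $s\leq n^{1-\varepsilon}$. We do not prove a new lower bound for $U=V$ with an exact oracle.

## 2 Preliminaries

We write $N^i(u)$ and $N^{\leq i}(u)$ for the sets of vertices at distance exactly $i$ and at most $i$ from $u$, and use the same notation for distances from a set. A *witness* of a non-edge $uv$ is a vertex $z$ with $|d(z,u)-d(z,v)|\geq2$. Logarithms are natural, $n$ is large, and implicit constants may depend on $\varepsilon$ and $\kappa$. We always assume (1), so $k\to\infty$ and $\Delta^k=n^{1-o(1)}$. Put
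$$w=\Delta^{k-1}/n=\gamma/\Delta^2,\qquad\text{so that}\qquad\Delta^{-2}<w\leq\Delta^{-1}.$$

### 2.1 A landmark algorithm with a stopping rule

The algorithm has an integer parameter $L$. Draw landmarks $z_1,z_2,\dots$ independently and uniformly from $V$. Each $x\in U$ queries them in order until it has received $L$ answers that are at most $k-1$. Call the corresponding landmarks *close* to $x$. No query is repeated, and the distance from a vertex to itself is taken to be $0$.

Consider $x,y\in U$, named so that $x$ stopped no later than $y$. Discard the pair $xy$ if more than $L/2$ of the landmarks close to $x$ gave $y$ an answer at least $k+1$. The remaining pairs are the *pseudo-edges*.

With an exact oracle no edge is ever discarded, so querying all pseudo-edges gives a zero-error algorithm. With a faulty table, we simply output the pseudo-edges.

### 2.2 Tools

We use Chernoff's bound in the following form, which follows from [JLR00, Theorems 2.1 and 2.10].

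**Lemma 2.1.** *Let $Y$ be binomial or hypergeometric with mean $\mu\leq B$, where $B\geq36\log n$. Then $\mathbb P(|Y-\mu|\geq6\sqrt{B\log n})\leq2n^{-13}$.*

In the next lemma, parts (a) and (c) are standard. Parts (b) and (d) sharpen the witness lemma of [Bas24], and are also proved by exploring from two vertices at once.

**Lemma 2.2.** *Let $n-n^{1/3}\leq n'\leq n$, with $\Delta,k,\gamma$ still defined from $n$. With probability $1-O(n^{-3})$, the following hold in $G(n',p)$ for all distinct vertices $u,v$.*

*(a) $|N^{\leq i}(u)|\leq2\Delta^i$ for all $i$, and $|N^i(u)|\geq\Delta^i/2$ for $i\leq k-1$.*

*(b) Let $h\geq1$ be an integer. Suppose that $d(u,v)\geq2h+2$, or that $h=1$ and $d(u,v)\geq2$. Then, for $i\leq k-1$,*
$$|N^i(u)\cap N^{\leq i+1}(v)|=O\big(\Delta^i(\Delta^{-h/2}+\Delta^{i+1}/n)\big).$$

*(c) At most $ne^{-\gamma/3}+n^{2/3}$ vertices are at distance at least $k+2$ from $u$, and $d(u,v)\leq k+2$.*

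*(d) If $\gamma\geq\sqrt\Delta$ or $\gamma\leq\frac1{10}\log\Delta$, and $uv$ is a non-edge, then $uv$ has at least $n\Delta^{-3/2}/100$ witnesses.*

*Proof.* We apply Lemma 2.1 only $O(kn^2)$ times, so we may assume that none of these applications fails.

(a) Expose the graph by breadth-first search from $u$. Given the first $i$ layers,
$$|N^{i+1}(u)|\sim\operatorname{Bin}\big(n'-|N^{\leq i}(u)|,\ 1-(1-p)^{|N^i(u)|}\big).$$
Put $\sigma_i=|N^i(u)|/\Delta^i$, so that $\sigma_0=1$. Inductively, Lemma 2.1 with $B=2\Delta^{i+1}$ and $\log n\leq\Delta/2000$ gives
$$-O(n^{-2/3}+\Delta^{i+1}/n)-0.19\Delta^{-i/2}\ \leq\ \sigma_{i+1}-\sigma_i\ \leq\ 0.19\Delta^{-i/2}.\tag{2}$$
Summing gives $\sigma_i\leq1.2$ for $i\leq k$ and $\sigma_i\geq0.8$ for $i\leq k-1$. The upper bound in (a) is trivial for $i>k$.

(b) Define
$$F_i=N^{\leq i}(u)\cup N^{\leq i+1}(v),\quad Z_i=N^i(u)\setminus N^{\leq i+1}(v),\quad Y_i=N^{i+1}(v)\setminus N^{\leq i-1}(u).$$
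For $i\geq1$ these sets are determined by the pairs meeting $F_{i-1}$, and $Z_i,Y_i$ partition $F_i\setminus F_{i-1}$. A vertex lies in $Z_{i+1}$ exactly when it is outside $F_i$, has a neighbour in $Z_i$, and has none in $Y_i$. Hence, conditionally,
$$|Z_{i+1}|\sim\operatorname{Bin}\big(n'-|F_i|,\ (1-(1-p)^{|Z_i|})(1-p)^{|Y_i|}\big).\tag{3}$$
With $\zeta_i=|Z_i|/\Delta^i$, part (a) and Lemma 2.1 yield
$$\zeta_{i+1}\geq\zeta_i-O(n^{-2/3}+\Delta^{i+2}/n+\Delta^{-i/2}).$$
Together with (2), this gives
$$\sigma_i-\zeta_i\leq\sigma_h-\zeta_h+O(\Delta^{-h/2}+\Delta^{i+1}/n)\qquad(h\leq i\leq k-1),$$
where we used $kn^{-2/3}\leq\Delta^{-h/2}$.

If $d(u,v)\geq2h+2$, then $\sigma_i=\zeta_i$ for $i\leq h$, and we are done. If $uv$ is a non-edge, then $N^{\leq2}(v)\setminus\{u\}$ is the ball of radius $2$ around $v$ in $G-u$. The probability that this ball has at most $2\Delta^2$ vertices and contains six neighbours of $u$ is at most $(2\Delta^2p)^6=n^{-6+o(1)}$. So we may assume $\sigma_1-\zeta_1\leq5/\Delta$ for all non-edges, which settles the case $h=1$.

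(c) Since $1-e^{-x}\geq0.78x$ on $[0,1/2]$, one more step of the search gives $|N^k(u)|\geq\Delta^k/3$. Each vertex outside $N^{\leq k}(u)$ independently has no neighbour in $N^k(u)$ with probability at most $e^{-\gamma/3}$. This proves the first assertion.

As $\gamma>1$, the same computation in $G-v$ finds at least $n/4$ vertices within distance $k+1$ of $u$. The vertex $v$ is adjacent to one of them, except with probability $e^{-\Delta/4}$.

(d) Take $i=k-2$ if $\gamma\geq\sqrt\Delta$, and $i=k-1$ if $\gamma\leq\frac1{10}\log\Delta$. In both cases $\Delta^{i+1}=o(n)$, so (a) and (b) give $|Z_i|\geq\Delta^i/3$ and $|F_i|=o(n)$. In both cases the mean in (3) is therefore at least
$$\tfrac14\Delta^{i+1}\exp(-3\Delta^{i+2}/n)\geq\tfrac14e^{-3}n\Delta^{-3/2}.$$
Every vertex of $Z_{i+1}$ is a witness, and Lemma 2.1 finishes the proof. ∎

## 3 Proof of Theorem 1.1

Throughout this section the hypotheses of Theorem 1.1 hold. Set
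$$J=\lceil3/\varepsilon\rceil,\qquad K=10^5J,\qquad T=\frac{\varepsilon}{360K}\cdot\frac{\log n}{\log\Delta},\qquad m=\frac Tw,\qquad Q=\lfloor sm\rfloor.$$
Thus $Q$ has the order claimed in the theorem. Note that $T=o(\Delta)$ and $m=o(\Delta^3)$. As in [KZ24], we look for an edge that could be inserted without the algorithm noticing.

**Definition 3.1.** A non-edge $xy$ of $G$ is *undetected* by a run of an algorithm if every query of that run has the same answer in $G+xy$ as in $G$.

**Lemma 3.2 (Main Lemma).** *For every deterministic algorithm making at most $Q$ queries, with probability at least $0.9$ the set $U$ contains at least $s^2n^{-\varepsilon/10}$ undetected non-edges.*

*Proof.* We first confine the queries to a fixed set. Enumerate $V\setminus U$ as $v_1,v_2,\dots$. Along every branch of the decision tree, rename the $i$-th distinct vertex outside $U$ that appears as $v_i$. At each leaf this renaming extends to a permutation of $V$ fixing $U$ pointwise. It therefore preserves the distribution of the number of undetected non-edges in $U$. So we may assume that all queries lie in a fixed set $W\supseteq U$ with $|W|=s+2Q$.

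Put
$$t=\lceil n^{\varepsilon/30}\rceil,\qquad a=\lfloor\varepsilon k/10\rfloor,\qquad M=100tm.$$
We will repeatedly use that $\Delta$, $k$ and $m$ are $t^{o(1)}$, and that
$$\Delta^a=t^{3+o(1)},\qquad M=t^{1+o(1)},\qquad s\geq t^{30-o(1)},\qquad|W|/n\leq t^{-30+o(1)}.$$
Let $X$ be a uniformly random $t$-subset of $U$, independent of $G$. We will show that $X$ is likely to contain an undetected non-edge.

*Hiding the edges around $X$.* Expose $X$ and all pairs meeting $N^{\leq a-1}(X)$. This determines $H=N^{\leq a}(X)$. Then expose $G[H]$ and $G_0=G-H$, and write $\mathcal F$ for all this information. Let $d_0$ denote distance in $G_0$.

The unexposed pairs are those between $N^a(X)$ and $V\setminus H$, and we call them *slots*. A slot $\alpha\xi$ with $\alpha\in N^a(x)$ is a slot *of $x$*, and $\xi$ is its *outer end*. A slot that is an edge of $G$ is an *exit*. Given $\mathcal F$, the slots are exits independently with probability $p$.

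Join two vertices of $W\setminus H$ if their $d_0$-distance is at most $5a$, and call the resulting components *clusters*. Write $\mathcal C(v)$ for the cluster of $v$, and let
$$R(\mathcal C)=\{\xi\notin H:d_0(\xi,\mathcal C)\leq k-a\}.$$
We say that $\mathcal F$ is *good* if the following hold.

- **(G1)** The balls $N^{\leq a}(x)$, $x\in X$, are disjoint, no edge joins two of them, and $H\cap W=X$. Moreover $|N^a(x)|\geq\Delta^a/2$ and $|N^{\leq a}(x)|\leq2\Delta^a$ for all $x\in X$.
- **(G2)** The graph $G_0$ satisfies Lemma 2.2(a),(b), and every cluster has at most $J$ vertices.

For good $\mathcal F$ we have $|H|\leq t^{4+o(1)}$, and distinct clusters satisfy
$$|R(\mathcal C)\cap R(\mathcal C')|\leq\Delta^{k-a}t^{-3+o(1)}.\tag{4}$$
Indeed, suppose that $\xi$ is within $d_0$-distance $k-a$ of both $u\in\mathcal C$ and $v\in\mathcal C'$. Up to exchanging $u$ and $v$, it lies in the set $N^i(u)\cap N^{\leq i+1}(v)$ of $G_0$ for some $i\leq k-a$. Now apply Lemma 2.2(b) with $h=2a$, and sum over $i$, $u$ and $v$.

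Let $\mathcal E$ be the event that $\mathcal F$ is good and the following hold, where "query" refers to the true run on $G$.

- **(E1)** The diameter of $G$ is at most $k+2$, and $d(x,v)>5a$ for all $x\in X$ and $v\in W\setminus\{x\}$.
- **(E2)** The outer ends of any two distinct exits are at $d_0$-distance more than $k-3a$.
- **(E3)** At most $M$ queries meet $X$, and none lies inside $X$.
- **(E4)** The sum of $\Delta^{-d(u,X)}+\Delta^{-d(v,X)}$ over the queries $uv$ avoiding $X$ is at most $t^{-8}$.
- **(E5)** For every query $uv$ and all distinct $x,y\in X$ with $x\neq u$ and $y\neq v$, we have $d(u,x)+d(y,v)>k$.

*A simulated run.* Fix a good $\mathcal F$. For $x\in X$ and $v\in W\setminus X$, put
$$\tilde d(x,v)=\min\{a+1+d_0(\xi,v):\xi\text{ is the outer end of an exit of }x\}.$$
Run the algorithm with the following answers.

- At a query $xv$ with $x\in X$ and $v\notin X$, perform the *inspection* $(x,\mathcal C(v))$, unless it has been performed before. This reveals all slots of $x$ with outer end in $R(\mathcal C(v))$. Answer $\min(\tilde d(x,v),k+2)$, which these slots determine.
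- At a query avoiding $X$, reveal nothing. Answer with the distance in the graph formed by $G[H]$, $G_0$ and the exits revealed so far.

Stop just before a query inside $X$ or an $(M+1)$-th query meeting $X$. Stop also if the answers leave the decision tree. At every stage, the unrevealed slots are still exits independently with probability $p$.

We need three claims. The first says that $\mathcal E$ is likely, the second that the simulation is faithful, and the third that it fails to separate some two vertices of $X$.

**Claim 3.3.** *The information $\mathcal F$ is good with probability $1-o(1)$, and $\mathbb P(\mathcal E)\geq0.98-o(1)$.*

**Claim 3.4.** *On $\mathcal E$ we have $d(x,v)=\tilde d(x,v)$ for all $x\in X$ and $v\in W\setminus X$. The probability that $\mathcal E$ holds and the simulated run differs from the true run is $o(1)$.*

**Claim 3.5.** *Given a good $\mathcal F$, with probability at least $0.98-o(1)$ there are distinct $x,y\in X$ with the following property. Every simulated query $xv$ with answer $D$ satisfies $\tilde d(y,v)\geq D-1$, and the same holds with $x$ and $y$ exchanged.*

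We first deduce the lemma. With probability at least $0.96-o(1)$, the event $\mathcal E$ holds, the two runs agree, and Claim 3.5 provides a pair $xy$. This pair is a non-edge by (E1). Suppose that inserting it changes the answer to a query $uv$. After naming the ends of the query suitably,
$$d(u,x)+1+d(y,v)<d(u,v)\leq k+2.$$
By (E5), $u=x$ or $v=y$, and by symmetry we may assume $u=x$. Then $v\notin X$ by (E3), and $\tilde d(y,v)=d(y,v)\leq d(x,v)-2$. This contradicts Claim 3.5, so $xy$ is undetected.

Let $\Lambda$ be the number of undetected non-edges in $U$. Given $G$, the set $X$ contains one of them with probability at most $\Lambda t^2/s^2$. Hence, with probability at least $0.95-o(1)$,
$$\Lambda\geq\frac{s^2}{100t^2}\geq s^2n^{-\varepsilon/10}.$$

It remains to prove the claims. We begin with Claim 3.5, which is where the value of $Q$ comes from.

*Proof of Claim 3.5.* Say that an inspection *finds* an exit if it is the first to reveal it. For $x\in X$ define two sets.

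- $P_x$ consists of those $v\in W\setminus X$ for which the inspection $(x,\mathcal C(v))$ took place and found an exit whose outer end $\xi$ has $d_0(\xi,v)\leq k-a-2$.
- $O_x$ consists of those $v$ for which $xv$ was queried and received the answer $k+1$.

These sets are disjoint, because $v\in P_x$ implies $\tilde d(x,v)\leq k-1$. Call $x$ *ordinary* if:

1. $x$ lies in at most $Km$ queries;
2. $|P_x|\leq KT$;
3. no inspection $(x,\mathcal C)$ found an exit whose outer end $\xi$ has $d_0(\xi,\mathcal C)\leq k-a-3$;
4. no query at $x$ received the answer $k+2$.

*Most vertices are ordinary.* At most $M/(Km)\leq t/1000$ vertices violate condition 1.

There are at most $M$ inspections. Given the past, each adds in expectation at most
$$J\cdot2\Delta^a\cdot2\Delta^{k-a-2}\cdot p=4Jw$$
elements to the sets $P_x$. Thus $\mathbb E\sum_x|P_x|\leq400JtT$, and the expected number of vertices violating condition 2 is at most $t/250$. In the same way, the expected number violating condition 3 is at most $400JtT/\Delta=o(t)$.

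For condition 4, consider an inspection $(x,\mathcal C)$ and a vertex $v\in\mathcal C$. Count the previously unrevealed slots of $x$ whose outer end is within $d_0$-distance $k-a$ of $v$. By (G1), (G2) and (4), there are at least
$$\tfrac12\Delta^a\Big(\tfrac12\Delta^{k-a}-M\Delta^{k-a}t^{-3+o(1)}\Big)\geq\Delta^k/5$$
of them. The probability that none is an exit is at most $e^{-\gamma/5}\leq\Delta^{-3}$. So the expected number of vertices violating condition 4 is at most $MJ\Delta^{-3}=o(t)$.

By Markov's inequality, at least $t/2$ vertices are ordinary with probability at least $0.98$.

*Different clusters rarely interfere.* Call $y\in X$ a *stray* for $\mathcal C$ if some inspection $(y,\mathcal C')$ with $\mathcal C'\neq\mathcal C$ found an exit with outer end in $R(\mathcal C)$. Fix $\mathcal C$. By (4), each inspection creates a stray for $\mathcal C$ with conditional probability at most $t^{-3+o(1)}$. The probability that $\mathcal C$ has at least $j$ strays is thus at most $(Mt^{-3+o(1)})^j\leq t^{-j}$. By a union bound, with probability $1-o(1)$ every cluster has at most $\log n$ strays.

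*Many pairs are not separated by what has been revealed.* Fix a final state of the simulation in which both conclusions above hold. Choose $S\subseteq W$ by including each vertex independently with probability $w$. Since $P_x$ and $O_x$ are disjoint, an ordinary $x$ satisfies
$$\mathbb P_S\big(P_x\subseteq S,\ O_x\cap S=\varnothing\big)\geq w^{KT}(1-w)^{Km}\geq\Delta^{-3KT}\geq t^{-1/4}.$$
For some $S$, this event therefore holds for all members of a set $X'$ of at least $t^{3/4}/2$ ordinary vertices. In particular,
$$P_y\cap O_x=\varnothing\qquad\text{for all }x,y\in X'.\tag{5}$$

Call a pair in $X'$ *bad* if one of its vertices is a stray for a cluster inspected with the other. There are at most $M\log n=t^{1+o(1)}$ bad pairs. Take a maximal matching of non-bad pairs in $X'$. All pairs of unmatched vertices are bad, so at most $t^{1/2+o(1)}$ vertices are unmatched. The matching thus has at least $t^{3/4}/5$ pairs.

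*One of these pairs is not separated at all.* Now expose the remaining slots. Call a matched pair $xy$ *clean* if no previously unrevealed exit of $y$ has its outer end within $d_0$-distance $k-a-2$ of a vertex queried with $x$, and vice versa. This condition concerns at most $8Km\Delta^{k-2}=8KT/p$ slots. It therefore holds with probability at least $e^{-9KT}\geq t^{-1/4}$. Different matched pairs involve disjoint sets of slots, so some pair is clean with probability at least $1-e^{-\sqrt t/5}$.

Let $xy$ be clean. Suppose that a query $xv$ has answer $D$ and that $\tilde d(y,v)\leq D-2$. By condition 4 we have $D\leq k+1$. So $y$ has an exit whose outer end satisfies
$$d_0(\xi,v)\leq D-a-3\leq k-a-2.$$
Since $xy$ is clean, this exit was found during the simulation. Since $xy$ is not bad, it was found by the inspection $(y,\mathcal C(v))$. If $D=k+1$, then $v\in P_y\cap O_x$, contrary to (5). If $D\leq k$, then $y$ violates condition 3. The argument for queries at $y$ is the same. ⌟

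*Proof of Claim 3.4.* Assume $\mathcal E$. A shortest path with an end in $W\setminus X$ cannot leave $H$ and then return to it. Otherwise, by (E1) it would use more than $4a$ edges to reach $H$ from that end, and by (E2) more than $k-3a$ further edges on the excursion. Its length would exceed $k+2$.

In particular, a shortest path from $x\in X$ to $v\in W\setminus X$ stays in $N^{\leq a}(x)$, takes an exit of $x$, and then stays in $G_0$. This proves $d(x,v)=\tilde d(x,v)$.

Suppose now that the two runs differ. By (E3) they differ in some answer, and the first such answer is to a query $uv$ avoiding $X$. A shortest $u$–$v$ path in $G$ then uses exactly two exits, at least one of which is unrevealed, and their outer ends satisfy
$$d_0(u,\xi)+d_0(\xi',v)\leq k.$$
Call two exits with these properties a *shortcut* for the query.

We bound the probability of a shortcut in the simulation, given a good $\mathcal F$ and without conditioning on $\mathcal E$. Let $uv$ be the $j$-th simulated query avoiding $X$. Let $\pi_j$ be the probability that it has a shortcut, given the state just before it. Shortcuts with two unrevealed exits contribute at most
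$$(|H|p)^2\cdot4(k+1)\Delta^k\leq t^{8+o(1)}/n.$$
Let $r$ be the $d_0$-distance from $u$ to the nearest outer end of a revealed exit. Shortcuts whose first exit is revealed contribute at most $|H|p\cdot2\Delta^{k-r}$, and we always have $r\geq d(u,X)-a-1$. Treating $v$ in the same way,
$$\pi_j\leq t^{8+o(1)}/n+t^{7+o(1)}\big(\Delta^{-d(u,X)}+\Delta^{-d(v,X)}\big).$$

Up to and including the first differing answer, the simulated queries are queries of the true run. On $\mathcal E$, condition (E4) and $Q/n\leq t^{-30+o(1)}$ therefore give $\pi_1+\dots+\pi_j\leq t^{-1/2}$ at that point. The probability that a shortcut occurs while this inequality holds is at most
$$\mathbb E\sum_j\pi_j\,\mathbf 1[\pi_1+\dots+\pi_j\leq t^{-1/2}]\leq t^{-1/2}.\qquad\lrcorner$$

*Proof of Claim 3.3.* By Lemma 2.2(a),(c) and symmetry, (E1) fails with probability at most
$$O(t|W|\Delta^{5a}/n)+O(n^{-3})=o(1).$$
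Condition (G1) follows from (E1) and Lemma 2.2(a).

Given $H$ with $|H|\leq2t\Delta^a\leq n^{1/3}$, the graph $G_0$ is distributed as $G(n-|H|,p)$, so Lemma 2.2 applies to it. A cluster with more than $J$ vertices contains a sequence of $J+1$ distinct vertices, each after the first within $d_0$-distance $5a$ of an earlier one. There are at most $J!\,n(2\Delta^{5a})^J$ such sequences in $G_0$. By symmetry we may regard $W\setminus H$ as a random set of its size, so the expected number of these sequences inside it is at most
$$J!\,n(2\Delta^{5a})^J(2|W|/n)^{J+1}\leq n^{1-\varepsilon J/2+o(1)}=o(1).$$
Hence $\mathcal F$ is good with probability $1-o(1)$. Given a good $\mathcal F$, the expected number of pairs of exits violating (E2) is at most
$$(|H|p)^2\cdot n\cdot2\Delta^{k-3a}\leq t^{-1+o(1)}.$$

Regarding $U$ as a random set in the same way, Lemmas 2.1 and 2.2(a) show that with probability $1-o(1)$,
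$$|N^{\leq i}(u)\cap U|=O(\log n+\Delta^is/n)\qquad\text{for all }u\in V\text{ and }i\leq k+2.\tag{6}$$
Fix a graph $G$ of diameter at most $k+2$ satisfying (6). This fixes the true run, and only $X$ remains random.

The expected number of queries meeting $X$ is at most $2Qt/s\leq M/50$. The expected number inside $X$ is at most $Qt^2/s^2=o(1)$. So (E3) fails with probability at most $0.02+o(1)$.

On (E1), the sum in (E4) is at most the sum of $\Delta^{-d(u,x)}$ over all queries, their ends $u$, and all $x\in X$ with $d(u,x)>5a$. By (6), the expectation of this last sum is at most
$$\frac{2Qt}{s}\sum_{5a<i\leq k+2}\Delta^{-i}\,O(\log n+\Delta^is/n)\leq t^{-14+o(1)}.$$
So the probability that (E1) holds and (E4) fails is $o(1)$.

On (E1), a violation of (E5) has $x\in N^i(u)$ and $y\in N^{\leq k-i}(v)$ for some $5a<i<k-5a$. By (6), each query has at most $t^{o(1)}(1+s\Delta^{-5a}+s^2/n)$ such pairs $x,y$ in $U$. Over all queries, the expected number of them lying in $X$ is at most
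$$t^{2+o(1)}\big(1/s+\Delta^{-5a}+s/n\big)=o(1).\qquad\lrcorner$$

This completes the proof of the Main Lemma. ∎

*Proof of Theorem 1.1.* Consider an algorithm of expected cost at most $Q/2$. With probability at least $1/2$ it finishes within $Q$ queries. Truncate it after $Q$ queries, and apply Lemma 3.2 to each choice of its coins.

With probability at least $0.4$, the algorithm finishes and leaves an undetected non-edge $e$ in $U$. It then gives the same output on $G$ and on $G+e$, so it does not have zero error.

For the second assertion, fix the coins of the truncated algorithm. Consider the pairs $(G,e)$ such that the output on $G$ is correct and $e$ is an undetected non-edge in $U$. The map $(G,e)\mapsto G+e$ is injective, since $e$ is the only edge of $(G+e)[U]$ missing from the output on $G+e$. It multiplies probabilities by $p/(1-p)$. Consequently,
$$p\cdot\mathbb E[\Lambda\,\mathbf 1_{\text{correct}}]\leq1.$$
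By Lemma 3.2, the truncated algorithm is correct with probability at most $0.1+n^{\varepsilon/10}/(ps^2)$. This is $0.1+o(1)$ when $s\geq n^{1/2+\varepsilon}$. The original algorithm is thus correct with probability at most $0.6+o(1)<2/3$. ∎

## 4 Proof of Theorem 1.2

The adversary will hide a few edges. It conceals their effect on every query whose two ends are far from them, and occasionally on a query with a nearby end.

Put $q=n^{-19/10}$ and $\eta=\Delta^{-\kappa-1}$. *Mark* each edge of $G$ independently with probability $q/p$. In this section $d_0$ denotes distance in the graph of unmarked edges.

Say that a pair $uv$ *sees* a pair $e=xy$ if, for some naming of the ends of both pairs,
$$d_0(u,x)\leq\kappa\qquad\text{and}\qquad d_0(u,x)+1+d_0(y,v)\leq k.$$
Let $\ell(uv,e)$ be the minimum of $d_0(u,x)+1+d_0(y,v)$ over all namings. For every two pairs $uv$ and $e$, toss an independent coin $\chi(uv,e)\in\{0,1\}$ that equals $0$ with probability $\eta$.

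Define $f(u,v)$ as the minimum of $k+1$, of $d_0(u,v)$, and of the numbers $\ell(uv,e)$ over all marked edges $e$ such that $uv$ sees $e$ and $\chi(uv,e)=1$.

**Lemma 4.1.** *If $\gamma\geq5\kappa\log\Delta$, then $f$ is $\kappa$-faulty with probability $1-o(1)$.*

*Proof.* Assume that $G$ satisfies Lemma 2.2. With probability $1-o(1)$ there are at most $n^{1/10}$ marked edges. There are $O(n\Delta^{k/2+2})$ pairs of edges within distance $k/2$ of each other, and both edges of a pair are marked with probability $(q/p)^2$. So, with probability $1-O(n^{-3/10})$, no two marked edges are that close. Each vertex $u$ then has at most one marked edge within distance $k/4$. Call it $e_u$ if it exists.

We have $\min(d(u,v),k+1)\leq f(u,v)\leq k+1$, so $f$ is correct at distance $k+1$. By Lemma 2.2(c), at most $n\Delta^{-\kappa-1}+n^{2/3}$ vertices are farther than that from $u$.

If $d(u,v)\leq k$ and $f(u,v)$ is wrong, then a shortest path from $u$ to $v$ contains a marked edge. There are three cases.

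- The path contains a marked edge other than $e_u$. Then $v$ is within distance $3k/4$ of a marked edge, which leaves at most $4n^{17/20}$ choices for $v$.
- Its only marked edge is $e_u$, and more than $\kappa$ edges precede it. Then $v$ is within distance $k-\kappa-2$ of $e_u$, which leaves at most $4n\Delta^{-\kappa-2}$ choices.
- Its only marked edge is $e_u$, and at most $\kappa$ edges precede it. Then $uv$ sees $e_u$ and $\ell(uv,e_u)=d(u,v)$, so $\chi(uv,e_u)=0$. By Lemma 2.1, with probability $1-o(1)$ every $u$ has at most $2\eta n$ such vertices $v$.

Each vertex thus has $O(n\Delta^{-\kappa-1})$ wrong entries. ∎

*Proof of Theorem 1.2.* The adversary uses $f$ if it is $\kappa$-faulty, and the true distances otherwise. Redefine
$$T=\frac{\log n}{480(\kappa+1)^2\log\Delta},\qquad Q=\lfloor nT/w\rfloor.$$
Suppose that an algorithm succeeds against this adversary with probability at least $2/3$ and expected cost at most $Q/2$. Truncate it after $Q$ queries, and run it on $f$ whether or not $f$ is $\kappa$-faulty. By Lemma 4.1 it succeeds with probability at least $1/6-o(1)$. Fix its coins so that this remains true.

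Call a non-edge $e$ *masked* if $\chi(uv,e)=0$ for every query $uv$ that sees $e$, and let $\Lambda$ be the number of masked non-edges. Turning a masked non-edge into a marked edge changes neither $d_0$ nor the run. It multiplies the probability of the outcome, which consists of $G$, the marks and $\chi$, by $q/(1-p)$. As in the proof of Theorem 1.1, this operation is injective on pairs formed by a successful outcome and a masked non-edge. Hence
$$q\cdot\mathbb E[\Lambda\,\mathbf 1_{\text{correct}}]\leq1.\tag{7}$$

Now condition on a graph $G$ satisfying Lemma 2.2(a), on the marks, and on the coins $\chi(\cdot,e)$ of the marked edges. These determine the run and its correctness, while the coins of the non-edges remain independent. A query sees at most
$$2\sum_{i=0}^{\kappa}2\Delta^i\cdot2\Delta^{k-1-i}=8(\kappa+1)wn$$
pairs. Let $\nu(e)$ be the number of queries that see $e$. There are at least $n^2/3$ non-edges, so the average of $\nu(e)$ over them is at most $24(\kappa+1)T$. By convexity, the conditional expectation of $\Lambda$ is
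$$\sum_{e\notin E(G)}\eta^{\nu(e)}\geq\frac{n^2}3\,\eta^{24(\kappa+1)T}=\frac13n^{2-1/20}.$$
By (7), the success probability is at most $3n^{-1/20}+O(n^{-3})$, a contradiction. ∎

## 5 Proof of Theorem 1.3

*Proof of Theorem 1.3.* No query is repeated, so the graphs that violate Lemma 2.2 contribute $O(1/n)$ to the expected cost. Fix a graph satisfying Lemma 2.2 and a $3$-faulty table $f$, which may be exact.

Suppose first that $\gamma\leq\Delta^{1-\varepsilon}$, where we may assume $\varepsilon\leq1/2$. Run the algorithm of Section 2.1 with $L=\lceil12\log n/(\varepsilon\log\Delta)\rceil$. Let $A_x=\{z:f(x,z)\leq k-1\}$. Each vertex has at most $n\Delta^{-3}\leq wn/\Delta$ wrong entries, so $|A_x|\geq wn/3$. Thus $x$ makes at most $3L/w$ queries to landmarks in expectation, and its $L$ close landmarks are independent and uniform in $A_x$.

Call $z\in A_x$ *misleading* for $(x,y)$ if $xy$ is an edge and $f(y,z)\geq k+1$, or if $xy$ is a non-edge and $f(y,z)\leq k$. In the first case, one of $f(x,z)$ and $f(y,z)$ is wrong. In the second, either one of them is wrong or
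$$z\in N^{\leq k-2}(x)\cup\big(N^{k-1}(x)\cap N^{\leq k}(y)\big).$$
By Lemma 2.2(a),(b), the misleading vertices form a fraction $O(\Delta^{-1/2}+\gamma/\Delta)=O(\Delta^{-\varepsilon})$ of $A_x$. The probability that at least half of the landmarks close to $x$ are misleading is at most
$$2^L\,O(\Delta^{-\varepsilon})^{L/2}\leq\Delta^{-\varepsilon L/3}\leq n^{-4}.$$
So, with probability at least $1-n^{-2}$, the pseudo-edges are exactly the edges of $G[U]$. Querying them costs $O(s\Delta)=O(s/w)$ in expectation. The total cost is $O(sL/w)$, which is the second bound of the theorem.

Taking $\varepsilon=1/2$, this also gives the first bound when $\frac1{10}\log\Delta\leq\gamma\leq\sqrt\Delta$. For all other $\gamma$, Lemma 2.2(d) applies. Let every vertex of $U$ query the same $\lceil10^5\Delta^{3/2}\log n\rceil$ random landmarks. Discard $xy$ if more than $100\log n$ of these landmarks satisfy $|f(x,z)-f(y,z)|\geq2$.

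For a non-edge, this count dominates a binomial variable of mean $900\log n$. For an edge it is binomial with mean $o(\log n)$, and it is zero when the oracle is exact. By Lemma 2.1, with probability $1-O(n^{-11})$ the remaining pairs are exactly the edges. Finishing as before, the cost is $O(s\Delta^{3/2}\log n)$, which is within the first bound. ∎

*Proof of Corollary 1.4.* Let $j$ be the largest integer with $\Delta_0^j\leq n$. As $\Delta$ increases from $\Delta_0$ to $\Delta_0^{1+2/j}=(1+o(1))\Delta_0$, the ratio $\Delta^j/n$ increases continuously from at most $1$ to more than $\Delta_0$. At some point it equals $5\kappa\log\Delta$. There $k=j-1$ and $\gamma=5\kappa\log\Delta$, so Theorems 1.1, 1.2 and 1.3 give the result. ∎
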